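# Interdependent levels separate model-free from model-based Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## HIGHLIGHTS

- Proves a memory–sample lower bound for every algorithm that solves the coupled Bellman equations of Feudal RL from a trajectory.
- With Q-table memory, interdependence raises the sample complexity from $S/\epsilon^2$ to at least $\min\{S^2/\epsilon^2,S/\epsilon^4\}$, up to logarithms.
- Determines, up to logarithms, the memory needed to learn as fast as a flat agent.
- Separates model-free from model-based learning in tabular turn-based games.

## ABSTRACT

In Feudal Reinforcement Learning with an infinite-horizon low level, the problem of each level depends on the policy of the other. We show that this interdependence has a cost which no choice of step-sizes, timescales or update rule can remove. Consider $S$ states, accuracy $\epsilon$, and let $M^*=S\min\{S,\epsilon^{-2}\}$. Up to logarithms, any learner that follows one trajectory with $M$ bits of memory, $S\le M\le M^*$, needs $(S/\epsilon^2)(M^*/M)$ steps to solve the coupled problem. The bound is unconditional. It holds with two goals, three actions, the goal-reaching reward and a uniformly mixing environment. In contrast, $\tilde O(S/\epsilon^2)$ steps suffice with $\tilde O(M^*)$ bits, and with $\tilde O(S)$ bits if the low level is episodic. An interdependent hierarchy can therefore be learned at the flat rate only by an algorithm with room for essentially all of its data or a full transition model.

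## 1. Introduction

In Feudal Reinforcement Learning (RL), a high-level policy issues goals and a low-level policy is rewarded for attaining them [2]. Training both together makes the problem non-stationary, which is a central difficulty of Hierarchical RL (HRL) [3]. Theory has mostly treated the case in which the low-level problem ends with the current goal, so that the dependence runs in one direction. For that case there are convergence results [4] and finite-sample bounds [5].

Manenti and Iannelli [1] formulate the interdependent case, in which the low level also values the goals it will receive later. They propose Feudal Q-learning, a two-timescale recursion on two Q-tables, and state an asymptotic convergence theorem. They suggest finite-time analysis and the design of better recursions as next steps. Our results do not rely on their theorem.

We ask how efficient any such recursion can be. Following [6,7], we call an algorithm model-free if its memory is much smaller than a transition model. For flat Markov Decision Processes (MDPs), this restriction costs essentially nothing in samples [8–10]. The same is true of zero-sum turn-based games [11]. We prove that it costs a polynomial factor for interdependent hierarchies, as summarized in Table 1.

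**Table 1.** Steps needed to reach accuracy $\epsilon$ in a uniformly mixing environment with $S$ states.

| Problem | Memory in bits | Steps |
|---|---|---|
| Flat MDP, or episodic low level | $\tilde O(S)$ | $\tilde O(S/\epsilon^2)$ |
| Interdependent levels | $\tilde O(S)$ | $\tilde\Omega(\min\{S^2/\epsilon^2,\ S/\epsilon^4\})$ |
| Interdependent levels | $\tilde O(\min\{S^2,\ S/\epsilon^2\})$ | $\tilde O(S/\epsilon^2)$ |

The closest separation between model-free and model-based RL is [12]. It concerns function approximation and restricts how the learner observes states. We know of no published tabular separation by a power of $S$. Stationary equilibria of turn-based games are PPAD-hard to compute [13,14], but that obstruction is conditional and concerns running time. Ours holds for learners with unlimited computation. Communication lower bounds for Nash equilibria [15] are limited by the size of the payoff tables, whereas our memory bound exceeds the size of the Q-tables by a factor of up to $S$.

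The proof builds on three lines of work. The information argument follows the method for detecting one of many weak signals with little memory [16,17]. The comparison of neighbouring instances is the idea behind critical block sensitivity [15,18,19]. The simulation of gates by two players follows [13,14], the planar encoding is in the spirit of [20], and the handling of undecided gates adapts [21]. The matching upper bound uses ideas from adaptive data analysis: correcting a public hypothesis when it errs [22], and counting the possible histories of corrections [23]. See [24] for a recent related scheme.

The contributions are the following:

- We show that a learner with bounded memory is insensitive to most of any large orthogonal family of small changes to its data distribution (Lemma 1).
- We construct Feudal problems that force sensitivity to $\tilde\Omega(M^*)$ such changes (Lemma 2).
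- We deduce the memory–sample lower bound, which is the main result (Theorem 1).
- We complement it with upper bounds showing that the threshold $M^*$ is correct and is caused by interdependence (Theorem 2).

*Notation.* Throughout, $S\ge2$, $0<\epsilon\le1/2$, $\iota:=\log(S/\epsilon)$ and $M^*:=S\min\{S,\epsilon^{-2}\}$. We write $p\cdot v=\sum_xp(x)v(x)$. Total variation distance, relative entropy and mutual information are $\mathrm{TV}$, $\mathrm{KL}$ and $I$. Constants $c,C,\dots$ may depend on the fixed parameters of Section 2, but not on $S,\epsilon,M$. The symbols $\tilde O,\tilde\Omega$ also hide powers of $\iota$.

## 2. Problem formulation

We use the model of [1]. The environment has a state space $\mathcal S$ of size $S$, a finite action space $\mathcal A$, unknown dynamics $P$ and reward $r$. Time is divided into epochs of $T\ge2$ steps. At the start of each epoch, the high-level policy $\pi^{\rm h}$ selects a goal from a finite set $\Omega$. The low-level policy $\pi^{\rm l}$ selects the actions and receives an intrinsic reward $r^{\rm l}$. Policies are stationary and may be randomized. The discount factors are $\gamma^{\rm h},\gamma^{\rm l}\in(0,1)$, and $H:=1/(1-\max\{\gamma^{\rm h},\gamma^{\rm l}\})$.

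**Assumption 1 (Bounded rewards).** The functions $r$ and $r^{\rm l}$ are known and take values in $[0,1]$.

**Assumption 2 (Uniform mixing).** $P(s'|s,a)\ge\kappa/S$ for all $s,a,s'$, where $\kappa>0$.

Assumption 2 makes exploration trivial, so it strengthens the lower bound. We regard $|\mathcal A|,|\Omega|,T,\gamma^{\rm h},\gamma^{\rm l},\kappa$ as fixed.

### 2.1. High-level MDP

Given $\pi^{\rm l}$, the high-level MDP has states $\mathcal S$ and actions $\Omega$. One transition runs $\pi^{\rm l}$ for an epoch and yields $\sum_{k<T}(\gamma^{\rm h})^kr(s_k,a_k)$. Its discount factor is $(\gamma^{\rm h})^T$, and its optimal Bellman operator is denoted by $\mathcal T^{\rm h}_{\pi^{\rm l}}$.

### 2.2. Low-level MDP

Given $\pi^{\rm h}$, the low-level MDP has states $(s,\omega,k)$, where $k\in\{0,\dots,T-1\}$ is the position in the epoch. Action $a$ yields $r^{\rm l}(s,\omega,k,a)$ and a successor $s'\sim P(\cdot|s,a)$. If $k<T-1$, the next state is $(s',\omega,k+1)$. Otherwise it is $(s',\omega',0)$ with $\omega'\sim\pi^{\rm h}(\cdot|s')$. The discount factor is $\gamma^{\rm l}$, and the optimal Bellman operator is $\mathcal T^{\rm l}_{\pi^{\rm h}}$. (Eq. (5) of [1] conditions the new goal on $s$. We use $s'$, as the high-level MDP of that paper requires.)

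In the *episodic* variant, the low-level return stops at the end of the current epoch. It then does not depend on $\pi^{\rm h}$.

### 2.3. Problem statement

The problem posed in [1] is to solve

$$Q^{\rm h,*}=\mathcal T^{\rm h}_{\pi^{\rm l,*}}Q^{\rm h,*},\qquad Q^{\rm l,*}=\mathcal T^{\rm l}_{\pi^{\rm h,*}}Q^{\rm l,*},\tag{1}$$

where each policy is supported on the maximizers of its own Q-function.

**Definition 1 ($\epsilon$-equilibrium).** A pair $(\pi^{\rm h},\pi^{\rm l})$ is an $\epsilon$-equilibrium if each policy is $\epsilon$-optimal, from every state, in the MDP defined by the other.

The solutions of Eq. (1) are the Q-functions of the $0$-equilibria. They exist by Kakutani's theorem.

## 3. Memory and sample complexity of Feudal RL

### 3.1. Learners with bounded memory

**Definition 2 ($M$-bit learner).** An $M$-bit learner follows one trajectory and carries a string in $\{0,1\}^M$ from each step to the next. It chooses an action from the string and the current state, observes the transition, and updates the string. After $N$ steps it computes an output from the string. All these maps may be randomized, time-dependent and arbitrarily expensive. They may depend on everything except $P$.

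The two Q-tables have $O(S)$ entries. Feudal Q-learning with polylogarithmic precision is therefore an $\tilde O(S)$-bit learner. So are its variants with other step-sizes, exploration rules, target tables, averaging, momentum, actors, or diagonal gains.

### 3.2. Sensitivity and its connection to Feudal RL

The first lemma limits the number of weak changes to the data that a small memory can register.

**Lemma 1 (Bounded memory implies low sensitivity).** *There are absolute constants $C_0,C\geq1$ with the following property. Let $K\le D\le e^\iota$, $0<\zeta\le1/2$, and*

$$C_0D\iota\le n\le(C_0\zeta^2\iota)^{-1}.\tag{2}$$

*For $i=1,\dots,m$, let $p_i\ge1/(2D)$ be a distribution on $D$ points. Let $(f_{i,q})_q$ be $K$ functions with $p_i\cdot f_{i,q}=0$, $\|f_{i,q}\|_\infty\le\zeta$ and*

$$p_i\cdot\Big(\sum_qa_qf_{i,q}\Big)^2\le\zeta^2\|a\|_2^2\quad\text{for all }a\in\mathbb R^K.\tag{3}$$

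*Consider a procedure with $R$ rounds. In each round it receives $n$ fresh samples from every $p_i$, and it retains only $M$ bits after the round. Let $\mathcal O$ be the law of its output. Let $\mathcal O_{i,q}$ be that law when $p_i$ alone is replaced by $(1+f_{i,q})p_i$. Then*

$$\frac1{mK}\sum_{i,q}\mathrm{TV}(\mathcal O,\mathcal O_{i,q})\le C\sqrt{\frac{RM}{mK}}+Re^{-3\iota}.\tag{4}$$

The second lemma hides a matching in the dynamics. Let $D=2^d$ and $m\ge2$ be powers of two, and let $K\ge1$ satisfy $(2K+1)d<D$. Consider matchings between left vertices $\{0,\dots,K\}$ and right vertices $\{0,\dots,K-1\}$.

The *table* of a matching has one $d$-bit word per vertex. The word is $0$ for an unmatched vertex, and otherwise is one plus the index of its partner. Index the bits of the table by a set $J$ of nonzero vectors in $\mathbb F_2^d$.

A matrix $\theta\in\{0,1\}^{m\times J}$ *encodes* a matching if its column parities equal the table. Let $\Theta$ be the set of matrices that encode a matching of size $K$. For $\theta\in\Theta$, let $u^*(\theta)$ be the unique unmatched left vertex. With $\chi_j(x)=(-1)^{\langle j,x\rangle}$, define

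$$p_i^\theta(x):=\frac1D\Big(1+\eta\sum_{j\in J}(-1)^{\theta_{ij}}\chi_j(x)\Big),\qquad x\in\mathbb F_2^d.\tag{5}$$

**Lemma 2 (Hard environments).** *Given $T,\gamma^{\rm h},\gamma^{\rm l}$, there are $\kappa,C_1,C_2>0$ with the following property. Suppose that $\eta:=C_1\epsilon\le1/4$ and $C_2d(m+D)\le S\le m^2$. For every $\theta$ with all $p_i^\theta\ge0$, there is a Feudal problem with $S$ states, three actions, two goals $\omega\subset\mathcal S$ and $r^{\rm l}=\mathbb 1\{s\in\omega\}$. It satisfies Assumptions 1 and 2, and:*

*a) The problem depends on $\theta$ only through the transitions out of $10d$ probe states for each row $i$. Such a transition can be generated from one sample of $p_i^\theta$.*

*b) Under any rule for choosing actions, a given probe is visited more than $v$ times in $L$ given consecutive steps with probability at most $3e^{12TL/S}2^{-v}$.*

*c) A map that does not depend on $\theta$ recovers $u^*(\theta)$, for $\theta\in\Theta$, from any $\epsilon$-equilibrium. The same holds for any table within $\epsilon$, in sup norm, of a solution $Q^{\rm l,*}$ of Eq. (1).*

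Lemmas 1 and 2 are proved in Appendices A and B.

### 3.3. Theoretical guarantees

**Theorem 1 (Memory–sample lower bound).** *Fix $T\ge2$ and $\gamma^{\rm h},\gamma^{\rm l}\in(0,1)$. There are $\kappa,c>0$ such that the following holds whenever $S\le M\le cM^*/\iota^6$.*

*There is a family of Feudal problems with $S$ states, three actions, two goals and common rewards, with $r^{\rm l}=\mathbb 1\{s\in\omega\}$, that satisfy Assumptions 1 and 2. Suppose that an $M$-bit learner, on each problem in the family, returns after $N$ steps with probability at least $2/3$:*

*a) an $\epsilon$-equilibrium, or*

*b) a table within $\epsilon$, in sup norm, of a solution $Q^{\rm l,*}$ of Eq. (1).*

*Then*

$$N\ \ge\ \frac c{\iota^{10}}\cdot\frac S{\epsilon^2}\cdot\frac{M^*}M.\tag{6}$$

**Proof.** See Appendix C. □

**Theorem 2 (Upper bounds).** *Under Assumptions 1 and 2, an $\epsilon$-equilibrium can be found with probability at least $2/3$:*

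*a) with $N=O(\iota^2S/\epsilon^2)$ and $M=O(\iota S)$, if the low level is episodic;*

*b) with $N=O(\iota^5S/\epsilon^2)$ and $M=O(\iota^6M^*)$, if the levels are interdependent.*

**Proof.** See Appendix D. □

Taking $M=\tilde O(S)$ in Eq. (6) gives the second row of Table 1, once $\min\{S,\epsilon^{-2}\}$ exceeds a fixed power of $\iota$. For $\epsilon\le S^{-1/2}$, every algorithm listed in Section 3.1 is then slower than the best learner by a factor $\tilde\Omega(S)$ in the worst case.

Together, the theorems show that, among learners with at least $S$ bits, memory $M^*$ is necessary and sufficient, up to logarithms, for the rate $\tilde O(S/\epsilon^2)$. The quantity $M^*$ is the smaller of the size of the whole data set and the size of a transition model. Part a) of Theorem 2 locates the cause of this requirement: it disappears when the low level stops valuing future goals.

## 4. Game-theoretic interpretation

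A Feudal problem with $\gamma^{\rm h}=\gamma^{\rm l}=\gamma$ is a two-player turn-based stochastic game. One player moves at the states $s$ and the other at the states $(s,\omega,k)$.

To discount every move equally, choose $\bar\gamma$ with $\bar\gamma^{T+1}=\gamma^T$ and multiply the rewards at position $k$ by $(\gamma/\bar\gamma)^k$. Values at $s$ are then multiplied by $\bar\gamma$, and values at $(s,\omega,k)$ by $(\gamma/\bar\gamma)^k$. Approximate Markov perfect equilibria of the game therefore correspond to Definition 1, up to a constant factor in $\epsilon$. For $T=2$ and two goals the game has $5S$ states, which gives the following result.

**Corollary 1.** *For every discount factor, the separation between the last two rows of Table 1 holds for learning stationary Markov perfect equilibria, from one trajectory, in a class of two-player turn-based games with at most three actions per state.*

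The separation comes from equilibrium selection. Take a matching of size $K$ and delete a random edge. The result has two unmatched left vertices, so it can be completed in two ways. The two completions have disjoint sets of approximate equilibria. Seen from either completion, the intermediate instance is one of $mK$ orthogonal perturbations, and by Lemma 1 a small memory does not notice it. The learner must then answer almost identically on both completions, and so it fails on one.

The obstruction is not computational. From $\tilde O(S/\epsilon^2)$ stored transitions one can estimate the coefficients in Eq. (5) and recover $\theta$, and hence $u^*(\theta)$, in polynomial time.

Turn-based games need not have deterministic stationary equilibria [25]. The hard instances have none (Appendix B.3), so Eq. (1) must allow randomization among tied maximizers.

## 5. Conclusions and outlook

With enough memory, interdependent levels can be learned from as few samples as a flat MDP, in terms of $S$ and $\epsilon$. With Q-table memory they cannot. A finite-time theory of Feudal Q-learning must therefore accept the rate in Eq. (6) at best, restrict the class of problems, or add a large memory such as a replay buffer.

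Three questions remain open. We have not optimized the dependence on $T$ and the discount factors. We do not know whether Eq. (6) can be attained on all problems when $M\ll M^*$. Finally, the proof uses the fact that the learner cannot choose which state to sample, so it does not cover a generative model.

## Appendix A. Proof of Lemma 1

We use the exponential Efron–Stein inequality [26, Theorem 2] in the following form. Let $F$ be a function of independent variables $X=(X_1,\dots,X_n)$, and let $F^{(t)}$ be its value after resampling $X_t$. Then

$$\sum_t\mathbb E\big[(F-F^{(t)})^2\,\big|\,X\big]\le V\ \text{ a.s.}\quad\Longrightarrow\quad\log\mathbb Ee^{s(F-\mathbb EF)}\le Vs^2\ \text{ for all }s\ge0.\tag{A.1}$$

We first treat one row and omit the index $i$.

**Lemma 3 (Regularized likelihood ratios).** *There are probability densities $\lambda_q$ with respect to $p^n$, with values in $[1/16,16]$, such that:*

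*a)* $\mathrm{TV}\big(\lambda_qp^n,((1+f_q)p)^n\big)\le e^{-3\iota}$;

*b)* $\sum_q(\mathbb E_\mu\lambda_q-1)^2\le C\,\mathrm{KL}(\mu\|p^n)$ *for every law $\mu$ of $X$.*

**Proof.** Unmarked expectations are under $X\sim p^n$. Let $h_q=\log(1+f_q)$, so that $|h_q-f_q|\le\zeta^2$ and $|h_q|\le2\zeta$. Let $N_x$ be the number of samples equal to $x$, and let $b_x=\lceil2np(x)\rceil\le3np(x)$.

Fix a function $\psi:\mathbb R\to[1/4,4]$ with bounded first and second derivatives and with $\psi(y)=e^y$ on $[-1,1]$. Define

$$Y_q=\sum_x\min\{N_x,b_x\}\,h_q(x),\qquad\lambda_q=\frac{\psi(Y_q)}{\mathbb E\psi(Y_q)}.$$

*a)* The true likelihood ratio is $\Lambda_q=\exp\sum_th_q(X_t)$. It equals $\psi(Y_q)$ unless some $N_x>b_x$ or $|\log\Lambda_q|>1$. We have $|\mathbb E\log\Lambda_q|\le n\zeta^2\le1/2$. By the Chernoff and Hoeffding inequalities, the exceptional event has probability

$$\xi\le De^{-n/(6D)}+2e^{-1/(32n\zeta^2)}\le e^{-10\iota},$$

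where the last step uses Eq. (2) with $C_0$ large. Also $\mathbb E\Lambda_q^2\le(1+\zeta^2)^n\le e$. Hence

$$\mathbb E|\psi(Y_q)-\Lambda_q|\le4\xi+\sqrt{e\xi}\le e^{-3\iota}.$$

The same bound holds for $\mathbb E|\lambda_q-\psi(Y_q)|=|1-\mathbb E\psi(Y_q)|$, and a) follows.

*b)* Fix a unit vector $a$ and regard $F=\sum_qa_q\psi(Y_q)$ as a function of the counts. Adding or removing one sample at $x$ either leaves $F$ unchanged or, by Taylor's formula, changes it by

$$\pm\sum_qa_q\psi'(Y_q)f_q(x)+O(\sqrt K\zeta^2).$$

Eq. (2) gives $K\zeta^2\le1$. Thus, by Eq. (3), at every count vector the changes $\nabla_x^\pm F$ satisfy

$$\sum_xp(x)(\nabla_x^\pm F)^2\le C\zeta^2,\tag{A.2}$$

where we put $\nabla_x^-F=0$ if $N_x=0$.

Resampling $X_t$ is a removal followed by an addition. A removal at $x$ has no effect when $N_x>b_x$. The removals therefore contribute

$$\sum_xN_x(\nabla_x^-F)^2\le3n\sum_xp(x)(\nabla_x^-F)^2\le3Cn\zeta^2.$$

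Each of the $n$ additions has conditional mean square at most $C\zeta^2$, by Eq. (A.2) applied after the removal. Since $n\zeta^2\le1$, Eq. (A.1) applies with an absolute constant $V$.

The variational formula for relative entropy gives $s(\mathbb E_\mu F-\mathbb EF)\le\mathrm{KL}(\mu\|p^n)+Vs^2$ for all $s\ge0$. Optimizing over $s$ and $a$ yields

$$\sum_q\big(\mathbb E_\mu\psi(Y_q)-\mathbb E\psi(Y_q)\big)^2\le4V\,\mathrm{KL}(\mu\|p^n).$$

As $\mathbb E\psi(Y_q)\ge1/4$, b) follows. □

*Proof of Lemma 1.* In alternative $(i,q)$, replace the law of each batch from row $i$ by $\lambda_{i,q}p_i^n$. By Lemma 3a), this changes the output law by at most $Re^{-3\iota}$.

Let $Z_t$ be the memory after round $t$, and let $X_t^i$ be that round's batch from row $i$. Take expectations under the unperturbed law. Given $Z_{t-1}$, the likelihood ratio of $Z_t$ under the modified alternative is

$$\bar\lambda_{t,i,q}=\mathbb E[\lambda_{i,q}(X_t^i)\mid Z_{t-1},Z_t].$$

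It has mean one and lies in $[1/16,16]$. On this interval, $-\log y\le1-y+C(y-1)^2$.

Let $E_{i,q}$ be the relative entropy of the unperturbed law of $(Z_1,\dots,Z_R)$ with respect to its law under the modified alternative. The chain rule gives

$$E_{i,q}=\sum_t\mathbb E[-\log\bar\lambda_{t,i,q}]\le C\sum_t\mathbb E(\bar\lambda_{t,i,q}-1)^2.$$

Apply Lemma 3b) to the conditional law of $X_t^i$ given $(Z_{t-1},Z_t)$. The batches are independent of each other and of $Z_{t-1}$, so

$$\sum_{i,q}E_{i,q}\le C\sum_t\sum_iI(X_t^i;Z_t\mid Z_{t-1})\le C\sum_tI(X_t^1,\dots,X_t^m;Z_t\mid Z_{t-1})\le CRM.$$

Pinsker's and Jensen's inequalities give Eq. (4). □

## Appendix B. Construction of the hard environments

### B.1. Threshold networks

A *network* is a finite set $\mathcal G$ of gates containing two constants, $\mathbf0$ and $\mathbf1$. Every other gate $g$ has a distribution $w_g$ on $\mathcal G$ and *reads* the gates in its support. Cycles are allowed.

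Fix $0<\nu\le1/20$, and let $z\in[0,1]^{\mathcal G}$ have $z_{\mathbf0}=0$ and $z_{\mathbf1}=1$. A nonconstant gate is

$$\textit{set to }0\ \text{ if }\ w_g\cdot z>\tfrac12+\nu,\qquad\textit{set to }1\ \text{ if }\ w_g\cdot z<\tfrac12-\nu.$$

The constants are set to their own values. We call $z$ a *$\nu$-solution* if $|z_g-b|\le\nu$ whenever $g$ is set to $b$. A *rounding* of $z$ is any vector in $\{0,1\}^{\mathcal G}$ that agrees with all set gates.

### B.2. From networks to Feudal problems

Choose $\delta,\kappa>0$ with $\delta H\le\gamma^{\rm l}/4$ and $(\kappa T+\delta)H\le1/20$. Put

$$\rho=\gamma^{\rm l}(1-\kappa),\qquad\nu=\frac{120\,\epsilon}{\delta\rho^T},\qquad\eta=5\nu.$$

This defines $C_1$, and $\eta\le1/4$ gives $\nu\le1/20$. Let $\bar w$ be uniform on $\{\mathbf0,\mathbf1\}$, and put $w_{\mathbf0}=w_{\mathbf1}=\bar w$.

Each state carries a flag in $\{0,1\}$. Goal $\omega\in\{0,1\}$ is the set of states with flag $\omega$. Each gate $g$ is a state with flag $1$. It also has delay states $(g,k,o)$ with flag $o$, for $1\le k<T$ and $o\in\{0,1\}$.

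At gate $g$, action $a$ draws a gate $g'$ and moves to $(g',1,o(a))$, as follows.

| Action $a$ | Law of $g'$ | Flag $o(a)$ | Reward $r(g,a)$ |
|---|---|---|---|
| read | $(1-\delta)\bar w+\delta w_g$ | $1$ | $0$ |
| pass | $\bar w$ | $1$ | $1$ |
| quit | $\bar w$ | $0$ | $1/2$ |

The constants have different rewards: read and pass both pay $1$ at $\mathbf1$, and both pay $0$ at $\mathbf0$.

Delay states have $r=0$ and ignore the action. They lead through $(g',1,o),\dots,(g',T-1,o)$ to $g'$. We pad to exactly $S$ states with states that have flag $0$, have $r=0$ and lead to $\mathbf0$. Finally, every transition is replaced with probability $\kappa$ by a *restart* at a uniformly random state. Assumptions 1 and 2 hold.

**Lemma 4 (Equilibria solve the network).** *For every $\epsilon$-equilibrium, the values $z_g=\pi^{\rm h}(1|g)$ at the nonconstant gates form a $\nu$-solution. A rounding can be computed, without knowing the $w_g$, from $\pi^{\rm h}$ or from any table within $\epsilon$ of the pair's low-level Q-function.*

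**Proof.** Let $V^{\rm l},Q^{\rm l},Q^{\rm h}$ be the value functions of the pair. At every state of either level, the policy's average Q-value is within $\epsilon$ of the maximum. Hence choices that are worse than the best by at least $x$ have total probability at most $\epsilon/x$.

Define

$$W(g)=\sum_\omega\pi^{\rm h}(\omega|g)V^{\rm l}(g,\omega,0),\qquad\Delta_g=\delta\rho^T(w_g-\bar w)\cdot W,\qquad B=\sum_{k=1}^{T-1}\rho^k.$$

Expanding one epoch gives

$$Q^{\rm l}((g,\omega,0),a)=\omega+B\,\mathbb 1\{o(a)=\omega\}+\Delta_g\mathbb 1\{a=\text{read}\}+\rho^T\bar w\cdot W+E_\omega.\tag{B.1}$$

Here $E_\omega\in[0,\kappa TH]$ collects the returns following a restart in this epoch. It does not depend on $g$ or $a$.

*Low level.* We have $|\Delta_g|\le\delta H\le B/2$. Actions whose flag differs from the goal therefore have total probability at most $2\epsilon/B\le1/20$. Under goal $0$, the expected reward $r(g,a)$ is thus within $1/40$ of $1/2$.

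Under goal $1$, at a nonconstant gate, this expected reward is at most $1/10$ if $\Delta_g\ge20\epsilon$. It is at least $9/10$ if $\Delta_g\le-20\epsilon$. The same two bounds hold at $\mathbf0$ and $\mathbf1$, respectively.

*High level.* Couple the epochs started by the two goals. With probability at least $1-\kappa T-\delta$, there is no restart and the same next gate is drawn. Apart from the first reward, $Q^{\rm h}(g,0)$ and $Q^{\rm h}(g,1)$ therefore differ by at most $1/20$. In each case above, one goal is better by at least $1/4$, so

$$\Delta_g\ge20\epsilon\ \Rightarrow\ z_g\le4\epsilon,\qquad\Delta_g\le-20\epsilon\ \Rightarrow\ z_g\ge1-4\epsilon.\tag{B.2}$$

Likewise, $\pi^{\rm h}(1|g)$ is within $4\epsilon$ of $z_g$ at the two constants.

*The function $W$ is almost affine in $z$.* Put $W_0=B+\rho^T\bar w\cdot W+E_0$ and $b=1+E_1-E_0\in[1/2,3/2]$. By Eq. (B.1), $W(g)$ is within $\epsilon$ below

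$$W_0+\pi^{\rm h}(1|g)\big(b+\max\{\Delta_g,0\}\big).$$

Eq. (B.2) and $|\Delta_g|\le1$ give $z_g\max\{\Delta_g,0\}\le20\epsilon$, and $\Delta_g=0$ at the constants. Hence $|W(g)-W_0-bz_g|\le20\epsilon$ for every gate. It follows that

$$\Big|\frac{\Delta_g}{\delta\rho^T}-b\Big(w_g\cdot z-\frac12\Big)\Big|\le40\epsilon.$$

By the choice of $\nu$, a nonconstant gate set to $0$ has $\Delta_g\ge20\epsilon$, and one set to $1$ has $\Delta_g\le-20\epsilon$. Eq. (B.2) shows that $z$ is a $\nu$-solution.

Comparing each $z_g$ with $1/2$ gives a rounding. Moreover, $\Delta_g$ is the difference of two entries of $Q^{\rm l}$. A table within $\epsilon$ of $Q^{\rm l}$ therefore determines its sign at every set nonconstant gate, which also gives a rounding. □

### B.3. A network that finds the unmatched vertex

**Lemma 5.** *There is a network with $O(d(m+D))$ gates in which only $10dm$ probe gates depend on $\theta$. A fixed map recovers $u^*(\theta)$, for $\theta\in\Theta$, from every rounding of every $\nu$-solution.*

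**Proof.** *Step 1: a phase function.* Let $\sigma$ be the encoded matching, and let $[t]=\min\{1,\max\{0,t\}\}$. On the rectangle $[0,K+1]\times[0,K]$, define

$$\phi(x,y)=\beta(x,y)-\sum_{(u,q)\in\sigma}[x-u]\,[y-q].$$

Here $\beta$ is the bilinear interpolation of the corner values

$$\beta(0,0)=\tfrac18,\quad\beta(K+1,0)=\tfrac38,\quad\beta(0,K)=-\tfrac18,\quad\beta(K+1,K)=K+\tfrac58.$$

The partial derivatives of the sum lie in $[0,1]$, and those of $\beta$ lie in $[-1/4,5/4]$. So $\phi$ is $5/4$-Lipschitz in each variable. Define the labels

$$b_1=\mathbb 1\{\cos2\pi\phi>0\},\qquad b_2=\mathbb 1\{\sin2\pi\phi>0\}.$$

All vertices except $u^*$ are matched, which gives the boundary values:

- If $x=0$, then $\phi\in[-1/8,1/8]$ and $b_1=1$.
- If $x=K+1$, then $\phi\in[3/8,5/8]$ and $b_1=0$.
- If $y=0$, then $\phi\in[1/8,3/8]$ and $b_2=1$.
- If $y=K$, then $\phi=-\frac18-\frac x{4(K+1)}+[x-u^*]$. Hence $b_2=1$ implies $u^*<x<u^*+1$.

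The labels depend only on $\phi$ modulo $1$. A term of the sum is an integer unless $u=\min\{\lfloor x\rfloor,K\}$ or $q=\min\{\lfloor y\rfloor,K-1\}$. At a point of the grid of mesh $1/16$, the labels can therefore be computed from two words of the table, by a Boolean circuit of size polynomial in $d$.

*Step 2: logic.* A gate with $w_g$ uniform on $(g_1,g_2,\mathbf0)$ is set to the NAND of $g_1$ and $g_2$ whenever both are set. Boolean circuits thus work correctly on set inputs.

*Step 3: table lookup.* A lookup unit takes $d$ gates holding an address $j\in J$. With $O(D)$ gates it computes $D$ pattern gates, one for each $x\in\mathbb F_2^d$, holding $(1+\chi_j(x))/2$. Each pattern bit is obtained from an earlier one by a single XOR.

The unit has $m$ probe gates. Probe $i$ reads the pattern gates with distribution $p_i^\theta$. If the address is set, orthogonality of the characters shows that its input $w_g\cdot z$ is within $\nu$ of

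$$\tfrac12+\tfrac\eta2(-1)^{\theta_{ij}}.$$

Since $\eta=5\nu$, the probe is set to $\theta_{ij}$. A complete binary XOR tree over the probes then outputs bit $j$ of the table. We build each XOR from four NAND gates in the usual way. Every gate of this tree other than its output, probes included, is read by at most two gates, both in the tree.

*Step 4: coordinates.* For $\vartheta\in\{1/3,2/3\}$, consider a gate with weights $\frac12,\frac{1-\vartheta}2,\frac\vartheta2$ on $g,\mathbf1,\mathbf0$, followed by a negation. The result is set to $1$ if $z_g>\vartheta+2\nu$ and to $0$ if $z_g<\vartheta-2\nu$. Call it the left child of $g$ for $\vartheta=1/3$ and the right child for $\vartheta=2/3$.

If $g$ is set, both children are set to the same bit. In any case, either the left child is set to $1$ or the right child is set to $0$.

Grow binary trees of such children from two roots $g_x$ and $g_y$, with $80(K+1)$ and $80K$ leaves. By induction, the leaves of each tree read $1\cdots1*0\cdots0$ from left to right, where only the starred leaf may fail to be set. If the root is set, all leaves are set to its bit.

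Split the leaves of each tree into five classes by position modulo $5$. For class $t$, count the ones in each tree and divide by $16$. This gives a grid point $(x_t,y_t)$ of the rectangle. Call a class *valid* if it contains no starred leaf. At least three classes are valid, and their points lie in one square of side $1/16$.

For each class, attach a circuit that computes $(b_1,b_2)$ at its point, using $2d$ lookup units. Let $g_x$ be the negation of a gate that reads the five outputs $b_1$ uniformly. Define $g_y$ in the same way from $b_2$. If all valid classes agree on a label, the corresponding root is set to that label, because $\frac35(1-\nu)>\frac12+\nu$. The network has $10d$ lookup units and $O(d(m+D))$ gates.

*Step 5: decoding.* On the valid points, $\phi$ varies by at most $5/32<1/4$. Hence they all agree on $b_1$, or they all agree on $b_2$.

If all have $b_1=1$, then $g_x$ is set to $1$ and $x_t=K+1$, contradicting Step 1. Similarly, a common label $b_1=0$ forces $x_t=0$, and a common label $b_2=0$ forces $y_t=0$. Both contradict Step 1.

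So all valid points have $b_2=1$. Then $y_t=K$, and hence $u^*<x_t<u^*+1$. In any rounding, $u^*$ is the value of $\lfloor x_t\rfloor$ shared by at least three classes. □

If $z_{g_x}\in\{0,1\}$, all leaves of its tree are set to that bit and $x_t\in\{0,K+1\}$, which is impossible. Thus the high-level policy must randomize, as claimed in Section 4.

### B.4. Proof of Lemma 2

Apply Section B.2 to the network of Lemma 5. It uses $(2T-1)|\mathcal G|\le S$ states if $C_2$ is large. Part a) holds by construction. Part c) follows from Lemmas 4 and 5, since a solution of Eq. (1) belongs to an $\epsilon$-equilibrium.

For b), fix a probe and cut the trajectory into segments at the restarts. Within a segment, a move from one gate to a nonconstant gate follows a reading edge and has probability at most $\delta\le1/4$. Constants lead only to constants. From a gate at distance $j$ from the probe, the probe is therefore reached within the segment with probability at most $4^{-j}$.

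The output of the probe's XOR tree is at distance at least $\log_2m$. By Step 3, at most $2^j$ gates are at distance $j\le\log_2m$. A segment that begins with a restart thus visits the probe with probability at most

$$\frac{2T}S\Big(\sum_{j\ge0}2^{-j}+\frac S{m^2}\Big)\le\frac{6T}S.$$

After a visit, another visit in the same segment has probability at most $1/4$. Conditionally on the past, the number $Y$ of visits in such a segment satisfies

$$\mathbb E2^Y=1+\sum_{j\ge1}2^{j-1}\Pr(Y\ge j)\le1+\frac{12T}S.$$

For the segment already in progress when the $L$ steps begin, the same computation gives $\mathbb E2^Y\le3$. At most $L$ further segments begin during these steps. Multiplying the bounds and applying Markov's inequality proves b). □

## Appendix C. Proof of Theorem 1

*Parameters.* Fix small constants $c_1,c_2>0$. Let $D$ and $m$ be the largest powers of two with

$$D\le c_1\min\{S,\epsilon^{-2}\}/\iota^4,\qquad m\le c_1S/\iota.$$

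Let $K$ be maximal with $(2K+1)d<D$, and put

$$\zeta=16\eta\iota,\quad n=\Big\lfloor\frac1{C_0\zeta^2\iota}\Big\rfloor,\quad v=\Big\lfloor\frac n{10d}\Big\rfloor,\quad L=\Big\lfloor\frac{Sv}{36T}\Big\rfloor,\quad R=\Big\lfloor\frac{c_2mK}M\Big\rfloor.$$

The hypothesis on $M$ gives $\min\{S,\epsilon^{-2}\}\ge\iota^6/c$. Also $d\le2\iota$, and $n$ has order $\epsilon^{-2}\iota^{-3}$. Choosing first $c_1,c_2$ and then $c$ small enough, the numerical conditions of Lemmas 1 and 2 hold, $v\ge30\iota$, $1\le R\le S$, and

$$R=\Omega\Big(\frac{M^*}{M\iota^6}\Big),\qquad L=\Omega\Big(\frac S{\epsilon^2\iota^4}\Big).\tag{C.1}$$

*The family.* Call $\theta\in\Theta$ *regular* if $p_i^\theta\ge1/(2D)$ for every $i$. The hard family consists of the problems of Lemma 2 for regular $\theta$.

If $\theta$ is uniform on $\Theta$, each row is uniform on $\{0,1\}^J$, because $m\ge2$. By Hoeffding's inequality, $\theta$ fails to be regular with probability at most $mD\exp(-1/(8\eta^2D))\le1/4$.

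*Reduction to rounds.* Suppose that a learner succeeds with $N\le RL$. We simulate it in $R$ rounds of at most $L$ steps.

In each round, receive $n$ samples from every $p_i^\theta$ and give $v$ of them to each of the $10d$ probes of row $i$. By Lemma 2a), these samples generate the trajectory exactly, unless some probe runs out. In that case, continue arbitrarily. By Lemma 2b), this happens during the whole run with probability at most $3S^2e^{-v/3}\le1/50$.

Between rounds, retain the learner's memory and the current state, which take at most $2M$ bits. At the end, apply the map of Lemma 2c). Let $\mathcal O(\theta)$ be the law of the result. For regular $\theta$, it gives probability at least $2/3-1/50$ to $u^*(\theta)$. Hence, for regular $\theta$ and $\theta'$,

$$u^*(\theta)\ne u^*(\theta')\quad\Longrightarrow\quad\mathrm{TV}(\mathcal O(\theta),\mathcal O(\theta'))\ge\tfrac14.\tag{C.2}$$

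*Deleting a random edge goes unnoticed.* Let $\theta\in\Theta$. For a row $i$ and a right vertex $q$, let $\theta^{i,q}$ be the unique matrix that agrees with $\theta$ outside row $i$ and encodes the matching with the edge at $q$ deleted.

The changed entries form a set $J_q\subset J$, contained in the words of $q$ and its partner. Thus $|J_q|\le2d$, and the sets $J_q$ are pairwise disjoint. For regular $\theta$, put

$$f_{i,q}=\frac{p_i^{\theta^{i,q}}-p_i^\theta}{p_i^\theta}=-\frac{2\eta}{Dp_i^\theta}\sum_{j\in J_q}(-1)^{\theta_{ij}}\chi_j.$$

These functions have mean zero under $p_i^\theta$, and $\|f_{i,q}\|_\infty\le8\eta d\le\zeta$. In particular, the perturbed row is a probability distribution. Orthogonality of the characters gives

$$p_i^\theta\cdot\Big(\sum_qa_qf_{i,q}\Big)^2\le8\eta^2\sum_qa_q^2|J_q|\le\zeta^2\|a\|_2^2.$$

Lemma 1 therefore applies. For small $c_2$ and $c$, and every regular $\theta$,

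$$\frac1{mK}\sum_{i,q}\mathrm{TV}\big(\mathcal O(\theta),\mathcal O(\theta^{i,q})\big)\le C\sqrt{2c_2}+Se^{-3\iota}\le\frac1{50}.\tag{C.3}$$

*The two completions.* Draw $(\theta,i,q)$ uniformly, with $\theta\in\Theta$. Let $\theta'$ agree with $\theta$ outside row $i$ and encode the matching in which $q$ is reassigned to $u^*(\theta)$.

The map $(\theta,i,q)\mapsto(\theta',i,q)$ is an involution, so the new triple is also uniform. Moreover,

$$(\theta')^{i,q}=\theta^{i,q},\qquad u^*(\theta')\ne u^*(\theta).$$

Both matrices are regular with probability at least $1/2$. On that event, Eq. (C.2) and the triangle inequality give

$$\tfrac14\le\mathrm{TV}\big(\mathcal O(\theta),\mathcal O(\theta^{i,q})\big)+\mathrm{TV}\big(\mathcal O(\theta'),\mathcal O((\theta')^{i,q})\big).$$

Integrating over that event and using Eq. (C.3) twice gives $1/8\le2/50$, a contradiction. Hence $N>RL$, and Eq. (C.1) yields Eq. (6). □

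## Appendix D. Proof of Theorem 2

Both learners choose actions uniformly at random. The successors observed at successive visits to a pair $(s,a)$ can be generated in advance as independent samples of $P(\cdot|s,a)$. By Assumption 2 and a Chernoff bound, $O(S(n+\iota))$ steps supply $n$ successors for every pair, except with probability $e^{-C\iota}$ for any prescribed $C$.

### D.1. Episodic low level

We use phased Q-learning [8]. One phase takes a constant number of stored vectors $v\in[0,H]^{\mathcal S}$ and estimates $P(\cdot|s,a)\cdot v$, for all pairs, by running sums over fresh samples. By Hoeffding's inequality, accuracy $c\epsilon$ with failure probability $e^{-C\iota}$ takes $O(\iota S/\epsilon^2)$ steps. With entries rounded to multiples of $c\epsilon$, it takes $O(\iota S)$ bits.

Backward induction over $T$ phases gives an $O(c\epsilon)$-optimal low-level policy, which we freeze. Each application of the high-level Bellman operator can then be evaluated to accuracy $O(c\epsilon)$ in $T$ phases. After $O(\iota)$ applications, contraction gives the optimal high-level Q-function to accuracy $O(c\epsilon)$. Its greedy policy is $O(c\epsilon)$-optimal. Taking $c$ small proves a). The same argument covers a flat MDP. □

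### D.2. Interdependent levels

*Data.* Put $B=\lceil C\iota\rceil$, $\tau=\epsilon/(2H^2(B+1))$ and $n=\lceil C'\iota^2/\tau^2\rceil$, with $C$ and then $C'$ large. For each pair $(s,a)$, store $B$ blocks of $n$ successors, as lists or as counts, whichever is shorter. This meets the stated bounds on $N$ and $M$. The rest is the computation of the output.

*Planning.* Suppose that we have arbitrary vectors $\tilde P_{s,a}\in\mathbb R^{\mathcal S}$. For $e\in\{\mathrm h,\mathrm l\}$, consider arrays $v^e(s,\omega,k)\in[0,H]$. Define the continuation vector $u^e_{\omega,k}$ as $v^e(\cdot,\omega,k+1)$ if $k<T-1$, and as $\sum_{\omega'}\pi^{\rm h}(\omega'|\cdot)v^e(\cdot,\omega',0)$ otherwise. With $r^{\rm h}=r$, put

$$q^e(s,\omega,k,a)=r^e+\gamma^e\,\mathrm{clip}_{[0,H]}\big(\tilde P_{s,a}\cdot u^e_{\omega,k}\big).$$

By Kakutani's theorem, there are arrays and policies such that:

- $v^e=\sum_a\pi^{\rm l}(a|\cdot)\,q^e(\cdot,a)$ for both levels;
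- $\pi^{\rm l}$ is supported on the maximizers of $q^{\rm l}$;
- $\pi^{\rm h}(\cdot|s)$ is supported on the maximizers of $v^{\rm h}(s,\cdot,0)$.

Select one such *plan* by a fixed rule. Its *queries* are the $4T|\Omega|$ vectors $\pm u^e_{\omega,k}/H$.

Suppose that every query $u$ and every pair satisfy

$$|(\tilde P_{s,a}-P(\cdot|s,a))\cdot u|\le(B+1)\tau.\tag{D.1}$$

Then the plan is an exact equilibrium for the true dynamics, with each reward changed by at most $H(B+1)\tau$. It is therefore an $\epsilon$-equilibrium for the true rewards. It remains to achieve Eq. (D.1).

*Corrections.* Let $p=2\lceil\log S\rceil$ and $\Phi(y)=\frac12\|y\|_p^2$. The smoothness inequality for $p$-norms [27], with $\|u\|_p^2\le3\|u\|_\infty^2$, gives

$$\Phi(y+u)\le\Phi(y)+\nabla\Phi(y)\cdot u+\tfrac{3p}2\|u\|_\infty^2.$$

For each pair, let $\hat P_1,\dots,\hat P_B$ be the empirical distributions of its blocks, and let $\hat P_0=0$. Keep vectors $y_1,\dots,y_B$, initially zero, and use $\tilde P=\sum_j\nabla\Phi(y_j)$.

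In each iteration, compute a plan. In a fixed order, find the first pair, index $j$ and query $u$ with

$$(\hat P_j-\hat P_{j-1}-\nabla\Phi(y_j))\cdot u>\tau,\tag{D.2}$$

and add $\tau u/(3p)$ to $y_j$. If there is none, output the plan.

Each such update increases

$$G_j:=(\hat P_j-\hat P_{j-1})\cdot y_j-\Phi(y_j)$$

by at least $\tau^2/(6p)$. Also $G_j\le2\|y_j\|_\infty-\frac12\|y_j\|_\infty^2\le2$. The total number $k_j$ of updates of $y_j$ is therefore at most $12p/\tau^2$. The loop stops after $e^{O(\iota)}$ iterations.

*Accuracy.* Fix a pair, write $P$ for its transition law, and put $k_{B+1}=0$. Condition on all data except its block $j$. That block enters only this pair's tests (D.2) with indices $j$ and $j+1$. The entire run is thus determined by the list of updates made by these tests, each specified by its iteration, index and query.

There are $e^{O(\iota t)}$ lists of length $t$. Apply Hoeffding's inequality and a union bound over lists, blocks and pairs. With probability at least $5/6$, at termination,

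$$|(\hat P_j-P)\cdot y|\le\|y\|_\infty\sqrt{C''\iota(k_j+k_{j+1}+1)/n}\tag{D.3}$$

whenever $y$ is $y_j$, $y_{j+1}$ or a query. The constant $C''$ does not depend on $C'$.

For $j\ge2$, use Eq. (D.3) for blocks $j-1$ and $j$, and maximize over $\|y_j\|_\infty$. This gives

$$\frac{k_j\tau^2}{6p}\le G_j\le\frac{2C''\iota}n(k_{j-1}+k_j+k_{j+1}+1).$$

For large $C'$, it follows that $8k_j\le k_{j-1}+k_j+k_{j+1}+1$.

We claim that $k_j\le k_{j-1}/2$ for $2\le j\le B+1$, by downward induction. The claim is trivial if $k_j=0$. Otherwise $1\le k_j$ and $k_{j+1}\le k_j/2$, so $5k_j\le k_{j-1}$.

Hence $k_B\le2^{1-B}\cdot12p/\tau^2<1$ for large $C$, that is, $k_B=0$. Eq. (D.3) now gives $|(\hat P_B-P)\cdot u|\le\tau$ for every final query. At termination no test (D.2) succeeds, so summing over $j$ gives $|(\hat P_B-\tilde P)\cdot u|\le B\tau$. Eq. (D.1) follows. □
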